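# Phase Retrieval from Local Measurements: How Many Zeros Can Eigenvector-Based Angular Synchronization Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many vanishing entries the unweighted eigenvector algorithm of Iwen, Preskitt, Saab and Viswanathan tolerates under arbitrarily small worst-case noise. For signals of length $d\ge4\delta$ and masks of length $\delta$, we show that $k$ zeros cause relative error $O(k/\delta)$, independently of $d$. This is sharp for even $d$ and $2\le k\le c\delta$. For large $d\times d$ images whose nonzero pixels have comparable magnitudes, and $\delta\times\delta$ masks with $2\le\delta\le d^c$, the critical number of zeros has order
$$(\delta^2+\log d)\log^3 d .$$
Below a small multiple of this number, the relative error is polynomially small in $d$, wherever the zeros lie. For even $d$, a large multiple suffices to make the algorithm negate half of an image that the measurements determine uniquely.

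## 1. Introduction

Suppose that a vector $x_0$ is to be reconstructed from noisy intensities, each of which depends on only a small window of its entries, as in ptychography. Iwen, Preskitt, Saab and Viswanathan [8] do this in two stages. They solve a linear system for the products of nearby entries. They then normalize these products and read the phases of $x_0$ from the top eigenvector of the resulting matrix.

Their main guarantee requires that no entry of $x_0$ vanish. A second estimate [8, Theorem 4] allows $k$ small entries at the price of a term $\|x_0\|_\infty(d/\delta)^2\sqrt k$, which, as they note, is usually uninformative unless $k=0$. Some price must be paid, because normalization turns arbitrarily small noise in a vanishing row into arbitrary entries of modulus one. This paper determines how far that term can be improved, for signals and for images.

### 1.1. Local Correlation Measurements

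Let $V=\mathbb Z_d$ or $V=\mathbb Z_d^2$, with $\delta\ge2$ and $d\ge4\delta$. Write $|a-b|$ for the periodic $\ell^\infty$ distance, and $a\sim b$ if $|a-b|<\delta$. The operator $T_\delta$ keeps the matrix entries with $a\sim b$ and sets the others to zero.

For masks $m_j$ supported in a window of side $\delta$, and all circular shifts $S_\ell$, the measurements are
$$y_{j\ell}=|\langle x_0,S_\ell^*m_j\rangle|^2+n_{j\ell}.$$
Thus $\mathbf y=\mathcal A(X_0)+\mathbf n$, where $X_0=T_\delta(x_0x_0^*)$ and $\mathcal A$ is linear. We assume only that $\mathcal A$ is invertible on the range of $T_\delta$. Both mask families in [8] have this property, as do their tensor products in two dimensions (see [9]).

**Algorithm 1** (from [8]).

1. Let $X$ be the Hermitian part of $\mathcal A^{-1}\mathbf y$.
2. Form $\widetilde X$ by dividing each nonzero entry of $X$ by its modulus.
3. Compute a *top eigenvector* $u$ of $\widetilde X$, that is, an eigenvector for its largest eigenvalue.
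4. Output $x_a=|X_{aa}|^{1/2}\operatorname{sgn}(u_a)$.

Here $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=1$. Normalizing $u$ entrywise is the version analyzed in [8, Corollary 2] and [16].

### 1.2. Contributions

Put $\operatorname{dist}(x,x_0)=\min_\theta\|x_0-e^{i\theta}x\|_2$. For $x_0\ne0$, the error that survives as the noise vanishes is
$$\operatorname{err}(x_0)=\lim_{t\downarrow0}\ \sup\left\{\frac{\operatorname{dist}(x,x_0)}{\|x_0\|_2}:\ \|\mathbf n\|_2\le t,\ x\text{ an output of Algorithm 1}\right\}.$$
It lies in $[0,\sqrt2]$. Throughout, $c$ and $C$ are positive absolute constants.

**Theorem 1.** *Let $V=\mathbb Z_d$.*

*(i) Let $p>0$, $S=\{a:|(x_0)_a|<p\}$ and $\varepsilon=\max_{a,b}|(X-X_0)_{ab}|$. Then*
$$\operatorname{dist}(x,x_0)\le C\left(\frac{|S|}{\delta}+\frac{d\,\varepsilon}{\delta p^2}\right)\|x_0\|_2+2\|x_0|_S\|_2+\sqrt{d\varepsilon}.$$
*In particular, $\operatorname{err}(x_0)\le Ck/\delta$ if $x_0\neq 0$ has $k$ zeros.*

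*(ii) If $d$ is even and $2\le k\le c\delta$, then some $x_0\in\{0,1\}^V$ with at most $k$ zeros has $\operatorname{err}(x_0)\ge ck/\delta$.*

Two gaps of $\delta$ zeros can make a signal unidentifiable [7]. So in one dimension, up to a constant factor, Algorithm 1 keeps a small relative error with as many zeros as any method can. Images behave differently.

**Theorem 2.** *Let $V=\mathbb Z_d^2$, $d\ge C$ and $2\le\delta\le d^c$. Put $k_*=(\delta^2+\log d)\log^3d$.*

*(i) If $x_0$ has at most $ck_*$ zeros, then*
$$\operatorname{err}(x_0)\le d^{-c}+2\sqrt d\,\frac{\|x_0\|_\infty}{\|x_0\|_2}.$$

*(ii) If $d$ is even, there is a set $Z$ of at most $Ck_*$ pixels, with connected complement, that has the following property. For every $x_0$ with zero set $Z$, there is arbitrarily small noise for which the output, outside $Z$ and up to a global phase, equals $x_0$ on one half of the image and $-x_0$ on the other. For $x_0=\mathbb 1_{V\setminus Z}$ one has $\operatorname{err}(x_0)=\sqrt2$.*

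When the nonzero pixels have comparable magnitudes, the second term in (i) is $O(d^{-1/2})$. For fixed $\delta$, the error therefore passes from nearly zero to its maximum when the number of zeros has order $\log^4d$. The failure in (ii) belongs to the algorithm: since $V\setminus Z$ is connected, $X_0$ determines $x_0$ up to a global phase.

The following heuristic explains the form of $k_*$. Scattered zeros form a barrier through which the eigenvector decays. Such a barrier can force all communication between two regions through one small gate, where the noise reverses a sign. It must attenuate by a power of $d$ at each of $\log d$ scales. This takes $\log^2d$ units of capacity per scale, and one unit costs $\delta^2+\log d$ zeros.

### 1.3. Related Work

The two-stage approach originates in [10], and eigenvector synchronization in Singer's work [18]. The analysis in [8] builds on [2, 3]. For $0/1$ signals it is informative when $k\lesssim\delta^4/d^3$. The recovery bound in [16, Theorem 1] again requires nonvanishing entries.

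The closest result we know is that of Filbir, Krahmer and Melnyk [6, Corollary 3.2]. They bound the phase error by the Frobenius norm of the perturbation divided by the square root of the spectral gap, times a factor measuring the localization of the eigenvector. Even with that factor deleted, such a bound requires $k\lesssim\delta^2/d$ for signals and $k\lesssim\delta^2$ for images.

The lower bounds in [5, 7] concern the measurement map itself. Our results concern Algorithm 1, and the examples make no claim about variants that weight or discard small entries, as in [2, 6]. Localization is a known weakness of spectral methods on sparse graphs; see, e.g., [11].

We use several classical ideas:

- the loop-erased expansion of a Green's function [12, Proposition 3.1], and the positivity of its loop factors for Hermitian weights [14];
- a Beurling-type estimate (cf. [13]), which we prove uniformly in $\delta$ by Widman's hole-filling argument [19];
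- Moser's logarithmic energy estimate [15] and a covering argument modeled on Cartan's [4];
- absorption by many small obstacles [17] and Agmon's method for exponential decay [1].

The versions needed are proved below.

### 1.4. Organization

Section 2 reduces the problem to one about Hermitian band matrices. Sections 3 and 4 give perturbation results for the phases of their top eigenvectors in one and two dimensions. Section 5 constructs the matching examples. Section 6 assembles the recovery guarantees, and Section 7 concludes.

## 2. The Phase Matrix of a Signal with Zeros

Let $U=T_\delta(\mathbb 1\mathbb 1^*)$. Its row sums equal $q=2\delta-1$ in one dimension and $q=(2\delta-1)^2$ in two. An *edge* is an unordered pair of distinct vertices $a\sim b$. Put
$$\mathcal E(f)=\langle f,(q-U)f\rangle=\sum_{\text{edges}}|f_a-f_b|^2,$$
and let $\mathcal E_\Omega(f)$ be the same sum over the edges inside $\Omega$.

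Let $H$ be Hermitian with $|H_{ab}|\le U_{ab}$ and top eigenvalue $\lambda$, so that $\lambda\le q$. For every $f$ and every real $\chi$,
$$\langle f,(\lambda-H)f\rangle\ge\mathcal E(|f|)-(q-\lambda)\|f\|_2^2,\tag{1}$$
$$\langle\chi f,(\lambda-H)\chi f\rangle=\operatorname{Re}\langle\chi^2f,(\lambda-H)f\rangle+\sum_{\text{edges}}\operatorname{Re}(\bar f_aH_{ab}f_b)(\chi_a-\chi_b)^2.\tag{2}$$
The first is the triangle inequality, and the second follows by expanding both sides.

If $u$ is an eigenvector of any Hermitian matrix $M$, then $\sum_b\bar u_bM_{ba}u_a$ is real for each $a$. Hence, for every set $S$,
$$\sum_{a\in S,\ b\notin S}\operatorname{Im}(\bar u_bM_{ba}u_a)=0.\tag{3}$$

Call $H$ *$Z$-admissible* if it is Hermitian, $|H_{ab}|\le U_{ab}$, and $H_{ab}=U_{ab}$ for $a,b\notin Z$. Call a vector *$w$-tight on $\Gamma$* if it has no zero on $\Gamma$ and its phases there lie in an arc of length $w$.

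**Lemma 1.** *Let $x_0\ne0$ have zero set $Z$, and let $D=\operatorname{diag}(\operatorname{sgn}x_0)$.*

*(a) If all top eigenvectors of all $Z$-admissible matrices are $w$-tight on $\Gamma$, then $\operatorname{err}(x_0)\le w+2\|x_0|_{V\setminus\Gamma}\|_2/\|x_0\|_2$.*

*(b) If $H$ is $Z$-admissible and its entries have modulus $0$ or $1$, then arbitrarily small noise can produce $\widetilde X=DHD^*$ while leaving $X_{ab}=(X_0)_{ab}$ for $a,b\notin Z$.*

*Proof.* (a) Let the noise tend to zero. Along a subsequence, $D^*\widetilde XD$ converges to a $Z$-admissible matrix, and the chosen unit top eigenvectors converge to a top eigenvector of the limit. Their phases converge on $\Gamma$, and $|x|\to|x_0|$ everywhere. This gives the bound.

(b) Let $H'$ agree with $H$ in the rows and columns of $Z$ and vanish elsewhere. Take $\mathbf n=t\mathcal A(DH'D^*)$ with $t>0$. This vector is real, and it gives $X=X_0+tDH'D^*$. ∎

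The next lemma lets us assume that the phases are already roughly correct. Call $u$ *aligned on $\Gamma$* if, after a global rotation, $u_a=|u_a|e^{i\theta_a}$ with $|\theta_a|\le\frac12$ for all $a\in\Gamma$. Zeros are allowed here.

**Lemma 2.** *Let $M_\tau$, $0\le\tau\le1$, be a continuous family of Hermitian matrices, with $M_0$ entrywise nonnegative. Let $\Gamma\ne\emptyset$ and $w<1$. Suppose that every aligned top eigenvector of every $M_\tau$ is $w$-tight on $\Gamma$. Then every top eigenvector of $M_1$ is $w$-tight on $\Gamma$. In particular, the top eigenvalue is simple.*

*Proof.* Consider the pairs $(\tau,u)$ with $u$ a unit top eigenvector of $M_\tau$. They form a compact set whose fibers over $[0,1]$ are nonempty and connected, so the set is connected. The aligned pairs form a closed subset, which is nonempty by Perron–Frobenius. It is also open, because every vector near a $w$-tight vector is aligned. Hence all pairs are aligned.

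Finally, an eigenspace of dimension at least two would contain a nonzero vector vanishing at a point of $\Gamma$. ∎

## 3. Perturbation Theory in One Dimension

The following result does not involve the spectral gap. It allows the modulus of the eigenvector to be far from constant.

**Theorem 3.** *Let $Z\subset\mathbb Z_d$ have $k$ elements. Let $H$ be Hermitian with $|H_{ab}|\le U_{ab}$. Suppose that $H_{ab}=e^{i\alpha_{ab}}$ with $|\alpha_{ab}|\le\alpha$ whenever $a\sim b$ lie outside $Z$.*

*If $k+\alpha d\le c\delta$, then every top eigenvector $u$ is $C(k+\alpha d)/\delta$-tight on $\mathbb Z_d\setminus Z$. Moreover, $|u_b|\le C|u_a|$ whenever $a\notin Z$ and $|a-b|\le4\delta$.*

*Proof.* Call the vertices outside $Z$ *clean*. Define $M_\tau$ by multiplying the angles $\alpha_{ab}$, and the entries in the rows and columns of $Z$, by $\tau$. Each $M_\tau$ satisfies the hypotheses. By Lemma 2, we may therefore assume $u_a=r_ae^{i\theta_a}$ with $|\theta_a|\le\frac12$ at clean vertices, where $r=|u|$. Testing $H$ on the indicator of the clean vertices gives $\delta\le\lambda\le2\delta$.

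Partition the cycle into consecutive intervals $I_j$ with between $\delta/8$ and $\delta/2$ elements. Each contains at least $\delta/10$ clean vertices. Two consecutive intervals form a clique, and neighbors lie in intervals whose indices differ by at most $8$. Index distances are cyclic.

*Step 1: magnitudes.* Let $\mu_j=\sum_{a\in I_j}r_a$, let $\mu_j'$ be the clean part of this sum, and put
$$\mu_j^*=\max_i80^{-|i-j|}\mu_i>0.$$
Consecutive values of $\mu^*$ differ by a factor of at most $80$. The eigenvalue equation gives $r_a\le C\mu_j^*/\delta$ on $I_j$. So, for small $c$, the elements of $Z$ within $8$ intervals of $I_j$ have total magnitude at most $\mu_j^*/8$.

For clean $a\sim b$ we have $\operatorname{Re}(H_{ab}u_b)\ge r_b/2$. Therefore
$$2\delta r_a\ge\tfrac12\mu_i'-\tfrac18\mu_j^*\qquad(a\in I_j\text{ clean},\ |i-j|\le1).\tag{4}$$

We claim that $\mu_j'\ge\mu_j^*/2$, and argue by induction in order of decreasing $\mu_j^*$. The claim is immediate if $\mu_j^*=\mu_j$. Otherwise $\mu_i^*=80\mu_j^*$ for some $i=j\pm1$. Then (4) gives $r_a\ge\mu_i^*/(16\delta)$ for clean $a\in I_j$, and so $\mu_j'\ge\mu_i^*/160=\mu_j^*/2$.

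Now take $i=j$ in (4). With $\rho_j=\mu_j^*/\delta$, we obtain
$$r_a\le C\rho_j\ \text{ on }I_j,\qquad r_a\ge\rho_j/16\ \text{ on }I_j\setminus Z.\tag{5}$$
This proves nonvanishing and the last assertion of the theorem.

*Step 2: phases.* Let $t_j$ be a median of $\theta$ on $I_j\setminus Z$. Let $k_j$ count the elements of $Z$ within $8$ intervals of $I_j$, and put $w_j=C_1(k_j/\delta+\alpha)$. Since $\sum_jw_j\le CC_1(k+\alpha d)/\delta$, it suffices to show that the intervals $[t_j-w_j,t_j+w_j]$ cover $(\min\theta,\max\theta)$.

Suppose that $t$ is not covered. Let $S$ consist of the clean vertices with $\theta_a>t$, together with the sets $Z\cap I_j$ for which $t_j>t$. Call a clean vertex of $I_j$ *stray* if it lies on the other side of this cut from $t_j$. If $t$ separates $t_j$ from $t_{j-1}$ or $t_{j+1}$, set $\nu_j=\delta$. Otherwise let $\nu_j$ be the number of stray vertices in $I_j$. Some $\nu_j$ is positive.

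Every cut edge either has a stray endpoint or passes two consecutive intervals whose medians are separated by $t$. Charge it to the interval of that endpoint, or to one of those two intervals. Then $I_j$ is charged with at most $C\nu_j\delta$ edges, of which at most $C\nu_jk_j$ meet $Z$. By (3) and (5),
$$\sum_{\substack{a\in S,\ b\notin S\\ a\sim b\text{ clean}}}r_ar_b\sin(\theta_a-\theta_b)\le C\sum_j\rho_j^2\nu_j(k_j+\alpha\delta).\tag{6}$$

All terms on the left are nonnegative. Each stray vertex of $I_j$ has at least $\delta/20$ clean neighbors in $I_j$ across the cut whose phases differ from its own by at least $|t-t_j|$. Two separated consecutive medians likewise provide $(\delta/20)^2$ such edges. Each edge is counted at most twice, so the left side of (6) is at least
$$c\sum_j\rho_j^2\nu_j\,\delta\,|t-t_j|.$$
Since $|t-t_j|>w_j$, this contradicts (6) when $C_1$ is large. ∎

## 4. Perturbation Theory in Two Dimensions

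From now on $L=\log d$ and $\Lambda=\delta^2+L$. The main result of this section is the following.

**Theorem 4.** *There are absolute constants $c_0,\gamma>0$ such that the following holds for large $d$ and $2\le\delta\le d^{c_0}$. Let $Z\subset\mathbb Z_d^2$ have $k\le c_0\Lambda L^3$ elements. Then there is a set $\Gamma$ with $|V\setminus\Gamma|\le d$ on which every top eigenvector of every $Z$-admissible matrix is $d^{-\gamma}$-tight.*

We enclose $Z$ in disjoint squares with few zeros near their boundaries. We then show that the Green's function of each square is nearly real and positive near the boundary. Eliminating the squares leaves a nearly nonnegative matrix, to which (3) applies.

### 4.1. Energy Estimates

These estimates are local, so we state them on $\mathbb Z^2$ and lift functions from the torus when applying them. Write $B(p,s)=\{a:|a-p|\le s\}$, and let $4B$ denote the concentric dilate of a square $B$ by $4$.

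Tile $\mathbb Z^2$ by *blocks* of side $\beta=\lfloor\delta/2\rfloor$, and let $f_I$ be the mean of $f$ on a block $I$. Two blocks $I,J$ sharing a side form a clique. Hence
$$|f_I-f_J|^2\le\beta^{-4}\mathcal E_{I\cup J}(f),\qquad|f_a-f_I|^2\le\beta^{-2}\mathcal E_I(f)\quad(a\in I).\tag{7}$$

**Lemma 3.** *(a) If $\Omega$ is a side-connected union of $n$ blocks, then $|f_a-f_b|^2\le C(\delta^2+n)\delta^{-4}\mathcal E_\Omega(f)$ for $a,b\in\Omega$.*

*(b) If $\Omega$ is a square array of blocks of side at most $d$, then its blocks and points satisfy*
$$|f_I-f_J|^2\le CL\delta^{-4}\mathcal E_\Omega(f),\qquad|f_a-f_b|^2\le C\Lambda\delta^{-4}\mathcal E_\Omega(f).$$

*(c) If $f$ is supported in a square of radius $s\ge\delta$, then $\|f\|_2^2\le Cs^2\delta^{-4}\mathcal E(f)$.*

*Proof.* For (a), use (7) and Cauchy–Schwarz along a path of blocks.

For (b), join $I$ to a uniformly random block of $\Omega$ by a path of blocks following a straight segment. A given step at block distance $j$ from $I$ is used with probability at most $C/(1+j)$. The squares of these probabilities sum to at most $CL$. By (7) and Cauchy–Schwarz, $f_I$ is within $C(L\delta^{-4}\mathcal E_\Omega(f))^{1/2}$ of the mean on $\Omega$. Both estimates follow.

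For (c), telescoping gives $\|f\|_2\le C(s/\delta)\|f-f(\cdot+v)\|_2$ when $\delta/2\le|v|<\delta$. Square this and sum over $v$. ∎

The next lemma is a Harnack inequality in which $n$ exceptional points cost only $\sqrt{n/\Lambda}$ in the exponent. A *chain* is a sequence of squares $B_i=B(p_i,s_i)$, $1\le i\le N$, with $s_i\le d/10$, $|p_{i+1}-p_i|\le s_i$ and $\frac12\le s_{i+1}/s_i\le2$.

**Lemma 4.** *Let $\delta\le d^{1/20}$ and $\sigma=d^{1/10}$. Let $(B_i)$ be a chain, and let $Z$ be a finite set disjoint from $4B_1\cup4B_N$. Assume $s_i\ge C_0(\delta+|Z|\sigma)$ for all $i$, where $C_0$ is a large absolute constant.*

*If $f\ge0$ and $Uf\le qf$ on $\bigcup_i4B_i\setminus Z$, then for $a\in B_1$ and $b\in B_N$,*
$$f_a\ge f_b\exp\Big(-C\Big[\sqrt L+\log\delta+\sum_i\sqrt{1+|Z\cap4B_i|/\Lambda}\Big]\Big).$$

*Proof.* By adding a constant and letting it tend to zero, we may assume $f>0$. Put $g=\log f$. For real $\eta$ supported in $4B_i\setminus Z$,
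$$0\le\sum_v\frac{\eta_v^2}{f_v}\big((q-U)f\big)_v=\mathcal E(\eta)-\sum_{\text{edges }\{v,v'\}}\Big(\eta_v\sqrt{f_{v'}/f_v}-\eta_{v'}\sqrt{f_v/f_{v'}}\Big)^2.$$
Since $4\sinh^2(t/2)\ge t^2$, it follows that $\mathcal E_{\{\eta=1\}}(g)\le\mathcal E(\eta)$.

There is a function $\zeta$ with values in $[0,1]$ such that $\zeta(0)=0$, $\zeta=1$ outside $B(0,\sigma)$, and $\mathcal E(\zeta)\le C\delta^4/\Lambda$. Indeed, the indicator of $\mathbb Z^2\setminus\{0\}$ has energy at most $4\delta^2$. The function $\min\{1,\log_+(|v|/\delta)/\log(\sigma/\delta)\}$ has energy at most $C\delta^4/L$. We take the better of the two.

Let $\eta$ be the minimum of a linear cutoff between $3B_i$ and $4B_i$ and the translates $\zeta(\cdot-z)$, $z\in Z\cap4B_i$. The cutoff has energy at most $C\delta^4$, and the energy of a minimum is at most the sum of the energies. Thus
$$\mathcal E_{\Omega_i}(g)\le C\delta^4\big(1+|Z\cap4B_i|/\Lambda\big),\qquad\Omega_i=3B_i\setminus\bigcup_{z\in Z}B(z,\sigma).\tag{8}$$

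Call a row or column of blocks *free* if it meets no $B(z,\sigma)$. At least half of the rows and columns of each $B_i$ are free. Let $\bar g_i$ be the average of $g_I$ over the blocks $I\subset B_i$ whose row and column are both free.

Join a random such block of $B_i$ to a random such block of $B_{i+1}$, using the row of the first and the column of the second. This path lies in $\Omega_i$. There are at most $C(s_i/\delta)^2$ possible steps, each used with probability at most $C\delta/s_i$. By (7), (8) and Cauchy–Schwarz,
$$|\bar g_i-\bar g_{i+1}|\le C\sqrt{1+|Z\cap4B_i|/\Lambda}.$$

It remains to treat the endpoints. Let $I\ni a$ and $J\ni b$ be blocks. By (8) and Lemma 3(b), both $|g_I-\bar g_1|$ and $|g_J-\bar g_N|$ are at most $C\sqrt L$. Also $qf_a\ge\sum_{v\in I}f_v\ge\beta^2e^{g_I}$, so $g_a\ge g_I-C$. Finally, $qf_v\ge f_b$ for $v\in J$, so $g_J\ge g_b-\log q$. Adding these estimates proves the lemma. ∎

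### 4.2. Covering the Zeros

Assume the hypotheses of Theorem 4, with $c_0\le1/3000$, and put $m=\lceil100c_0\Lambda L^2\rceil$. Then $k/m\le L/100$, and $k,m\le d^{3c_0}$ for large $d$. The *depth* of a point $a$ in a square $B(z,r)$ is $r-|a-z|$.

**Lemma 5.** *The set $Z$ is covered by at most $k$ squares at mutual distance at least $\delta$, with radii in $[d^{1/4},d^{1/3}]$. Each such square $Q$, of radius $r$, satisfies*
$$\#\{z\in Z\cap Q:\operatorname{depth}(z)\le s\}\le60\,ms/r\qquad(0<s<r/2).\tag{9}$$

*Proof.* The function $\Phi(n)=d^{1/4}n^{10}e^{n/m}$ is superadditive, and $3\Phi(k)\le d^{1/3}$. Let $n(Z)$ be the largest $n$ for which some square $B(z,\Phi(n))$, $z\in Z$, contains at least $n$ points of $Z$.

Keeping $m$ fixed, we induct on $|Z|$; the empty set needs no squares. We also require that each square be centered in $Z$ and have radius at most $3\Phi(\min\{n(Z),|Z\cap Q|\})$.

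Take $n=n(Z)$, a corresponding center $z$, and $R=\Phi(n)$. Apply the induction hypothesis to $Z'=Z\setminus B(z,R)$. Put $\nu=\min\{\lfloor n/2\rfloor,3m\}$. Since $(3/2)^{10}>20$ and $e^3>20$, we have $\Phi(n+\nu+1)\ge20R$. By maximality of $n$, the square $B(z,20R)$ contains at most $\nu$ points of $Z'$.

The squares for $Z'$ have radii at most $3R$, so those meeting $B(z,4R)$ lie in $B(z,10R)$. Their radii therefore sum to at most $3\Phi(\nu)\le3\cdot2^{-10}R$. Consequently, for all $r\in[2R,3R]$ outside a set of measure $R/100$, each square for $Z'$ is either contained in $B(z,r)$ or at distance at least $\delta$ from it.

Next apply the Hardy–Littlewood weak type inequality, with constant $3$, to the counting measure of the distances $|z'-z|$, $z'\in Z'\cap B(z,3R)$. Its mass is at most $3m$. So for all $r$ outside a set of measure $9R/20$, every interval $[r-s,r]$ has mass at most $20ms/R$.

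Choose $r\in[2R,3R]$ outside both exceptional sets. Add $B(z,r)$ and discard the squares that it contains. Points of $B(z,R)$ have depth at least $r/2$, so the new square satisfies (9). The retained squares miss $B(z,R)$, so they still satisfy (9). ∎

### 4.3. The Green's Function of a Square

Let $H$ be $Z$-admissible with top eigenvalue $\lambda$, and fix a square $Q$ of radius $r$ from Lemma 5. Testing $H$ on $\mathbb 1_{V\setminus Z}$ gives $q-\lambda\le2kq/d^2$. By Lemma 3(c),
$$\langle f,(\lambda-U)f\rangle\ge\tfrac12\mathcal E(f)\qquad(\operatorname{supp}f\subset Q).\tag{10}$$
For $\Omega\subset Q$, the matrices $G^U_\Omega=(\lambda-U_{\Omega\Omega})^{-1}$ and $G^H_\Omega=(\lambda-H_{\Omega\Omega})^{-1}$ therefore exist and are positive definite. Their Neumann series converge and give $|G^H_\Omega|\le G^U_\Omega$ entrywise.

For diagonal entries we have the formula
$$G^H_\Omega(a,a)=\max_{0\neq f,\ \operatorname{supp}f\subset\Omega}\frac{|f_a|^2}{\langle f,(\lambda-H)f\rangle},$$
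so they increase with $\Omega$. The same formula for $U$, together with (10) and Lemma 3(b), bounds the diagonal of $G^U_\Omega$ by $CL$. By positive definiteness, all its entries obey this bound.

Put $t=r/(1000m)\ge d^{1/5}$. The *rim* of $Q$ is the set of pixels with depth in $[t,t+\delta)$. By (9), every point of $Z\cap Q$ has depth greater than $16t$.

**Lemma 6.** *There is an absolute constant $\gamma>0$ such that, for small $c_0$ and large $d$, all $a,b$ in the rim satisfy*
$$\operatorname{Re}G^H_Q(a,b)\ge d^{-2\gamma},\qquad|\operatorname{Im}G^H_Q(a,b)|\le d^{-4\gamma}.$$

*Proof.* *Step 1: expansion.* For $a\ne b$, block inversion gives
$$G^H_\Omega(a,b)=G^H_\Omega(a,a)\sum_{v\in\Omega\setminus\{a\}}H_{av}\,G^H_{\Omega\setminus\{a\}}(v,b).$$
Iterating yields a sum over the self-avoiding paths $\eta$ from $a$ to $b$ in $\Omega$:
$$G^H_\Omega(a,b)=\sum_\eta F^H_\Omega(\eta)\prod_jH_{\eta_j\eta_{j+1}},\qquad F^H_\Omega(\eta)=\prod_jG^H_{\Omega\setminus\{\eta_0,\dots,\eta_{j-1}\}}(\eta_j,\eta_j).$$
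The same expansion holds for $U$, and $0<F^H_Q\le F^U_Q$.

If $\eta$ avoids $Z$, all its edge factors equal $1$, and monotonicity of the diagonal gives $F^H_Q(\eta)\ge F^U_{Q\setminus Z}(\eta)$. Hence $G^H_Q(a,b)=P+P'$, where $P$ is real and
$$P\ge G^U_{Q\setminus Z}(a,b),\qquad|P'|\le\sum_{z\in Z\cap Q}\ \sum_{\eta\ni z}F^U_Q(\eta).\tag{11}$$

*Step 2: paths through a zero.* Fix $z$. Group the paths by their initial segment $\eta'$ from $a$ to $z$. The paths with a given initial segment contribute
$$F^U_Q(\eta')\sum_{v\sim z}f_v,\qquad f=G^U_{Q\setminus\eta'}(\cdot,b),$$
where $f$ is extended by zero. We have $\sum_{\eta'}F^U_Q(\eta')\le G^U_Q(a,z)\le CL$. By (10), we also have $\mathcal E(f)\le2f_b\le CL$.

Put $\varphi(s)=\mathcal E_{B(z,s)}(f)$, and let $\delta^3\le s\le t$. Take a linear cutoff $\chi$ between $B(z,2s)$ and $B(z,3s)$. The product $f\cdot(\lambda-U)f$ vanishes except at $b$, and $\chi_b=0$. So (2), applied to $U$, and (10) give
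$$\varphi(s)\le C\delta^4s^{-2}\sum_{2s-\delta\le|v-z|\le3s+\delta}f_v^2.$$

Cover this annulus by disjoint concentric square rings, each two blocks thick, inside $B(z,5s)\setminus B(z,s)$. The path $\eta'$ meets every ring, so $f$ has a zero in each. A ring has at most $Cs/\delta$ blocks and $Cs\delta$ pixels. Since $s\ge\delta^3$, Lemma 3(a) yields
$$\sum_{v\in\text{ring}}f_v^2\le Cs^2\delta^{-4}\,\mathcal E_{\text{ring}}(f).$$
Thus $\varphi(s)\le C(\varphi(5s)-\varphi(s))$, that is, $\varphi(s)\le\frac{C}{C+1}\varphi(5s)$. Iteration gives an absolute $\gamma_0>0$ with
$$\varphi(\delta^3)\le CL(\delta^3/t)^{\gamma_0}\le CL\,d^{-\gamma_0/10}.$$

Because $f_z=0$, we have $\sum_{v\sim z}f_v\le(q\,\varphi(\delta^3))^{1/2}$. Summing over $\eta'$ and $z$,
$$|P'|\le Ck\delta L^{3/2}d^{-\gamma_0/20}\le d^{-4\gamma},$$
where $\gamma=\gamma_0/100$ and $c_0$ is small.

*Step 3: paths avoiding the zeros.* Now let $f=G^U_{Q\setminus Z}(\cdot,b)$. Then $f\ge0$, $f_b\ge1/q$, and $Uf\le qf$ on $Q\setminus Z$.

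Join $a$ to $b$ by a chain in which each radius is one tenth of the depth of its center. The centers move from $a$ toward the center of $Q$ until they reach depth $r/4$, then around $Q$ at that depth, and then outward to $b$. The middle part uses $O(1)$ squares. Each of the other parts uses $O(\log m)$ squares with geometrically varying radii.

All radii are at least $t/10$, and the fourfold dilates of the first and last squares miss $Z$. So Lemma 4 applies. By (9), $|Z\cap4B_i|\le Cms_i/r$. Summing the geometric series, we obtain
$$\log(1/f_a)\le C\big(\sqrt L+\log\delta+\log m+\sqrt{m/\Lambda}\big)\le C\big(\sqrt L+\sqrt{c_0}\,L\big).$$
The constant $\gamma$ does not depend on $c_0$. Thus $P\ge f_a\ge2d^{-2\gamma}$ for small $c_0$ and large $d$, and (11) proves the lemma. ∎

### 4.4. Proof of Theorem 4

Let $Q_1,Q_2,\dots$ be the squares of Lemma 5, and let $\Gamma$ be the complement of their union. Then $|V\setminus\Gamma|\le9kd^{2/3}\le d$. Each square is surrounded by a ring of pixels of $\Gamma$, so $\Gamma$ is connected.

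No edge joins two squares. Eliminating them gives the Schur complement
$$M=U_{\Gamma\Gamma}+\sum_jU_{\Gamma Q_j}G^H_{Q_j}U_{Q_j\Gamma}.$$
The matrix $\lambda-M$ is positive semidefinite, and every top eigenvector of $H$ restricts to a nonzero vector in its kernel. It therefore suffices to treat the top eigenvectors of $M$.

Fix a square $Q$, with rim $\partial$, and let $\Omega$ be its set of pixels of depth less than $t$. Edges from $\Gamma$ enter $Q$ only in $\Omega$, and edges from $\Omega$ enter $Q\setminus\Omega$ only in $\partial$. Neither set meets $Z$. Block inversion gives
$$U_{\Gamma Q}G^H_QU_{Q\Gamma}=U_{\Gamma\Omega}G^U_\Omega U_{\Omega\Gamma}+Y\,(G^H_Q)_{\partial\partial}\,Y^{\mathsf T},\qquad Y=U_{\Gamma\Omega}G^U_\Omega U_{\Omega\partial}.$$
Both $Y$ and the first term on the right are entrywise nonnegative. For $Q=Q_j$, put $h^j=d^{-\gamma}Y\mathbb 1$, and let $\varepsilon=d^{-2\gamma}$. By Lemma 6,
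$$\operatorname{Re}M_{ab}\ge U_{ab}+\sum_jh^j_ah^j_b,\qquad|\operatorname{Im}M_{ab}|\le\varepsilon\sum_jh^j_ah^j_b.\tag{12}$$

These inequalities persist for $M_\tau=\operatorname{Re}M+i\tau\operatorname{Im}M$. By Lemma 2, we need only consider a top eigenvector $u_a=r_ae^{i\theta_a}$, $|\theta_a|\le\frac12$, of a matrix satisfying (12). Then $\operatorname{Re}(M_{ab}u_b)\ge\frac12U_{ab}r_b$. A zero of $u$ would thus propagate to all its neighbors, so $u$ has no zeros.

Let $t_j$ be a median of $\theta$ for the weights $\omega^j_a=h^j_ar_a$. Suppose that $t\in(\min\theta,\max\theta)$ is farther than $4\varepsilon$ from every $t_j$. With $S=\{\theta>t\}$, (3) and (12) give
$$0\ge\sum_{a\in S,\,b\notin S}U_{ab}r_ar_b\sin(\theta_a-\theta_b)+\sum_j\ \sum_{a\in S,\,b\notin S}\omega^j_a\omega^j_b\big(\sin(\theta_a-\theta_b)-\varepsilon\big).$$
The first sum is positive, because $\Gamma$ is connected. If $t>t_j+4\varepsilon$, the $j$th inner sum is at least
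$$\omega^j(S)\,\omega^j(\Gamma)\big(\tfrac12\sin4\varepsilon-\varepsilon\big)\ge0.$$
The case $t<t_j-4\varepsilon$ is symmetric, and we have a contradiction. Hence $\max\theta-\min\theta\le8k\varepsilon\le d^{-\gamma}$ for small $c_0$ and large $d$. ∎

## 5. Worst-Case Examples

### Example 1: Two Opposite Twists

**Proposition 1.** *Let $d$ be even and $k=4\kappa+2\le c\delta$, with $\kappa\ge0$ an integer. There are a set $Z\subset\mathbb Z_d$ of size $k$ and a $Z$-admissible $H$ with $|H_{ab}|=U_{ab}$ whose top eigenvector satisfies*
$$\min_\theta\sum_{a\notin Z}|\operatorname{sgn}u_a-e^{i\theta}|^2\ge c\,d\,(k/\delta)^2.$$

*Proof.* Represent indices in $(-d/2,d/2]$. Let $Ra=d/2-a$, $Z_0=\{|a|\le\kappa\}$ and $Z=Z_0\cup RZ_0$. For $z\in Z_0$ and $b\notin Z$ with $b\sim z$, set
$$H_{zb}=H_{Rz,Rb}=e^{i(\pi/4)\operatorname{sign}b}.$$
Complete $H$ by Hermitian symmetry, and let $H=U$ elsewhere.

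By Theorem 3, the top eigenvalue is simple. Since $H$ commutes with $u\mapsto u\circ R$ and with $u\mapsto(\bar u_{-a})_a$, we can normalize $u$ so that
$$u\circ R=u,\qquad u_{-a}=\bar u_a,\qquad u_a=r_ae^{i\theta_a}\ \text{ with }|\theta_a|\le Ck/\delta\ \text{ off }Z,$$
where $r=|u|$. Put $\rho=r_{\kappa+1}$. For $|a|\le2\delta$, Theorem 3 gives $r_a\le C\rho$, and also $r_a\ge c\rho$ if $a\notin Z$. The eigenvalue equation then gives $\operatorname{Re}u_z\ge c\rho$ on $Z$. In particular, $\operatorname{Re}u_a\ge cr_a$ everywhere.

Let $s_a=\sin(2\pi a/d)$, and let $\nu$ be the eigenvalue with $Us=\nu s$. Then
$$(\lambda-\nu)\sum_as_au_a=2\sum_{z\in Z_0}\ \sum_{b\notin Z,\ b\sim z}\big[s_z(H_{zb}-1)u_b+s_b(H_{bz}-1)u_z\big].$$
For each $z$ we have $|s_z|\le Ck/d$. In the inner sum, $|\sum_bs_b|\le Ck\delta/d$ and $\sum_b|s_b|\ge c\delta^2/d$. So the imaginary part of that sum is
$$-\sin(\pi/4)\operatorname{Re}u_z\sum_b|s_b|+O(k\delta\rho/d)\le-c\rho\delta^2/d.$$
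Therefore $|\lambda-\nu|\,\big|\sum_as_a\operatorname{Im}u_a\big|\ge ck\rho\delta^2/d$.

On the other hand, the vector $(H-\nu)|s|$ is supported within $2\delta$ of $\{0,d/2\}$, and its entries are $O(\delta^2/d)$. Hence $|\lambda-\nu|\,\big|\sum_a|s_a|u_a\big|\le C\rho\delta^3/d$. Dividing the two estimates gives
$$\Big|\sum_as_a\operatorname{Im}u_a\Big|\ge c\,\frac k\delta\sum_a|s_a|r_a.\tag{13}$$

We next show that $r$ is spread out. Testing $H$ on the distance to $Z$ gives $q-\lambda\le C\delta^3/d^2$. By (1), $\mathcal E(r)\le C\delta^3d^{-2}\|r\|_2^2$. The means $\bar r_j$ on the intervals of Section 3 satisfy $\sum_j|\bar r_j-\bar r_{j+1}|^2\le C\delta^{-2}\mathcal E(r)$. By Cauchy–Schwarz they are all at most $C\|r\|_2/\sqrt d$. The eigenvalue equation gives the same bound for $\|r\|_\infty$.

It follows that the indices with $|s_a|<c$ carry at most half of $\|r\|_2^2$, and so $\sum_a|s_a|r_a\ge cd\|r\|_\infty$. The set $Z$ contributes at most $C(k^2/d)\|r\|_\infty$ to the left side of (13). We conclude that $\sum_{a\notin Z}|\theta_a|\ge cdk/\delta$.

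Since $\theta_{-a}=-\theta_a$, the minimum in the proposition is at least $\sum_{a\notin Z}\sin^2\theta_a$. Cauchy–Schwarz completes the proof. ∎

### Example 2: Two Chambers and a Gate

Let $d$ be large and even, and let $2\le\delta\le d^{1/20}$. Label the pixels by $a_1\in\{\pm\frac12,\dots,\pm\frac{d-1}2\}$ and integers $a_2\in(-\frac d2,\frac d2]$. The reflection $R(a_1,a_2)=(-a_1,a_2)$ exchanges the halves $V_\pm=\{\pm a_1>0\}$. Its *mirror lines* are $a_1=0$ and $a_1=d/2$.

Let $A$ be a large absolute constant, chosen below, and put
$$J_0=AL\sqrt\Lambda,\qquad h=\lceil\delta L^2\rceil,\qquad n=\lfloor d/8\rfloor.$$
For large $d$ we have $h\ge J_0$. The construction has three parts.

- The *chambers* are the diamond $K=\{|a_1-(n+\delta-\frac12)|+|a_2|\le n\}$ and its reflection $RK$.
- The *obstacles* $O$ are the pixels $a\in V_+\setminus K$ for which some $\ell\in\{2,4,8,\dots\}$, $\ell\le d$, satisfies $(a_1-\frac12,a_2)\in\ell\mathbb Z^2$ and $|a|\le J_0\ell$, together with their reflections.
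- The *gate* is $W=\{|a_1|<\delta,\ |a_2|\le2h\}$.

Let $Z=O\cup W$. Then $|Z|\le CJ_0^2L+C\delta h\le CA^2\Lambda L^3$.

Obstacles occur only in even rows, and only in columns with $|a_1|-\frac12$ even. So each odd row remains connected after $Z$ is removed, and an unobstructed column joins these rows. Every other pixel outside $Z$ is adjacent to one of them. Thus $V\setminus Z$ is connected.

Define a $Z$-admissible matrix by
$$H_{ab}=\begin{cases}0&\text{if }a\in O\text{ or }b\in O,\\-1&\text{if }a\sim b\text{ lie in }W\setminus O\text{ and in different halves},\\U_{ab}&\text{otherwise.}\end{cases}$$

**Proposition 2.** *For a suitable absolute constant $A$ and large $d$, the top eigenvalue of $H$ is simple. Its eigenvector can be taken positive on $V_+\setminus O$ and negative on $V_-\setminus O$.*

*Proof.* The matrix $H$ commutes with $R$. On even and odd vectors it acts through the matrices $H^\pm_{ab}=H_{ab}\pm H_{a,Rb}$, with $a,b\in V_+$. For such $a$ and $b$, the relation $a\sim Rb$ implies $a\sim b$. Both matrices are therefore entrywise nonnegative.

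Moreover, $H^-$ is irreducible on $V_+\setminus O$. Indeed, it equals $1$ on every edge of $V_+\setminus O$ with an endpoint in the strip $\delta-\frac12\le a_1\le\frac d2-\delta+\frac12$. This strip, with $O$ removed, is connected and contains a neighbor of every pixel of $V_+$.

By Perron–Frobenius, it thus suffices to rule out an even top eigenvector $u\ge0$ with $\|u\|_2=1$. Suppose that one exists. A conical test function supported in $K$ gives
$$q-\lambda\le C\delta^4/d^2.\tag{14}$$
In particular $\lambda>0$, so $u=0$ on $O$. By (1), $\mathcal E(u)\le C\delta^4/d^2$.

*Step 1: $u$ is not too small at the gate.* Take a dyadic $\ell\in[d/J_0,2d/J_0)$. Every pixel outside the chambers is within $4\ell$ of an obstacle. To see this in $V_+$, round the first coordinate down to a column of the $\ell$-lattice and move the second coordinate away from $K$.

Cover these pixels, with bounded overlap, by square arrays of blocks of side at most $C\ell$, each containing an obstacle. Lemma 3(b) gives
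$$\sum_{a\notin K\cup RK}u_a^2\le C\ell^2\Lambda\delta^{-4}\mathcal E(u)\le\frac C{(AL)^2}\le\frac12.$$
Hence $u_b\ge1/(2d)$ for some $b\in K$.

On $K$ we have $Uu=Hu\le qu$, so neighboring values in $K$ differ by a factor of at most $q$. From any pixel of $K$, a bounded number of edges leads to a pixel at $\ell^1$ distance at least $10C_0\delta$ from the boundary of $K$. From there, follow the segment to the center of $K$ with squares whose radii are one tenth of the $\ell^1$ distance to the boundary. This is a chain of $O(L)$ squares whose fourfold dilates lie in $K$.

Lemma 4, with no exceptional points, now shows that any two values of $u$ on $K$ differ by a factor of at most $d^C$. The tip $v=(\delta-\frac12,0)$ of $K$ and the pixel $a^\circ=(\frac12,1)$ satisfy $H^+_{a^\circ v}=1$. Therefore
$$u_{a^\circ}\ge u_v/q\ge d^{-C_1},\tag{15}$$
where $C_1$ does not depend on $A$.

*Step 2: $u$ is very small along the rest of the mirror lines.* Let $p$ be a pixel within $\delta$ of a mirror line, with $r=|p|\ge h$. Since $K\subset\{|a_2|\le a_1\le d/4+\delta\}$, the square $B(p,r/4)$ misses both chambers. Take a dyadic $\ell\in[2r/J_0,4r/J_0)$. Every $2\ell\times2\ell$ square of pixels in $B(p,r/4)$ contains an obstacle.

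We claim that every $f$ supported in $B(p,r/8)\setminus O$ satisfies
$$\|f\|_2^2\le C\ell^2\Lambda\delta^{-4}\mathcal E(f).$$
If $2\ell\ge\beta$, apply Lemma 3(b) on disjoint arrays of side between $2\ell$ and $4\ell$. If $2\ell<\beta$, each block $I$ meeting the support is a clique with at least $(\beta/4\ell)^2$ obstacles. Then $\sum_I|f|^2\le(4\ell/\beta)^2\mathcal E_I(f)$, which suffices because $\Lambda\ge\delta^2$.

With (1) and (14), the claim gives
$$\langle f,(\lambda-H)f\rangle\ge c\,\delta^4(AL/r)^2\|f\|_2^2.\tag{16}$$

Let $J=\lfloor c_1AL\rfloor$, $w=r/(8J)$ and $B_j=B(p,jw)$. For large $d$ we have $w\ge2\delta$. For $1\le j<J$, let $\chi$ be a linear cutoff between $B_j$ and $B(p,(j+\frac12)w)$. Applying (2) and (16) to $\chi u$ yields
$$\sum_{B_j}u^2\le C\Big(\frac J{AL}\Big)^2\sum_{B_{j+1}}u^2\le e^{-1}\sum_{B_{j+1}}u^2,$$
provided that $c_1$ is a small absolute constant. Consequently
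$$u_p^2\le e^2d^{-c_1A}.\tag{17}$$

*Step 3: changing the sign on one half.* Apply (2) with $\chi=\pm1$ on $V_\pm$. Since $\lambda-H$ is positive semidefinite,
$$0\le\sum_{a\in V_+,\ b\in V_-}H_{ab}u_au_b.$$
By (15), the pair $(a^\circ,Ra^\circ)$ contributes at most $-d^{-2C_1}$. There are at most $d^3$ pairs with $H_{ab}=1$, and both endpoints of each satisfy (17). The sum is therefore at most
$$-d^{-2C_1}+e^2d^{3-c_1A}.$$
This is negative for large $d$ once $c_1A\ge2C_1+4$, a contradiction. ∎

## 6. Recovery Guarantees for the Eigenvector Method

*Proof of Theorem 1.* For (i), the magnitude estimates satisfy $\big||X_{aa}|^{1/2}-|(x_0)_a|\big|^2\le\varepsilon$. They thus contribute at most $\sqrt{d\varepsilon}$ to the error. Incorrect phases on $S$ contribute at most $2\|x_0|_S\|_2$.

It remains to treat the phases off $S$. If $|S|/\delta+d\varepsilon/(\delta p^2)$ exceeds a small absolute constant, the bound is trivial. Otherwise, with $D$ as in Lemma 1, the matrix $H=D^*\widetilde XD$ satisfies the hypotheses of Theorem 3 with $Z=S$ and $\alpha=\pi\varepsilon/(2p^2)$. That theorem gives the first term of the bound. To bound $\operatorname{err}(x_0)$, take $p$ to be the smallest nonzero magnitude of $x_0$ and let $\varepsilon\to0$.

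For (ii), replace $k$ by the largest number $4\kappa+2\le k$, which is at least $k/3$. Then apply Proposition 1 and Lemma 1(b) to $x_0=\mathbb 1_{V\setminus Z}$. ∎

*Proof of Theorem 2.* Part (i) follows from Theorem 4 and Lemma 1(a), since $\|x_0|_{V\setminus\Gamma}\|_2\le\sqrt d\,\|x_0\|_\infty$.

Part (ii) follows from Proposition 2 and Lemma 1(b). The set $Z$ is symmetric under $R$, so for $x_0=\mathbb 1_{V\setminus Z}$ the output is orthogonal to $x_0$. Hence $\operatorname{err}(x_0)=\sqrt2$. ∎

## 7. Concluding Remarks

For signals, the dependence on $d$ in the small-entry term of [8] can be removed, leaving the optimal relative error $k/\delta$. For images with fixed mask size, no analysis can make Algorithm 1 tolerate more than a constant times $\log^4d$ zeros under worst-case noise. A constant times $\log^4d$ zeros are in fact tolerated when the other pixels have comparable magnitudes.

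The constants in Theorem 2 have not been optimized, and the theorem makes no prediction at practical image sizes. We also leave open the thresholds in dimension three and higher, and the threshold for randomly placed zeros with random noise.
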